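\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\seq}{\mathrm{seq}}
\DeclareMathOperator{\avg}{avg}

\title{Learning inequality with randomized brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surveys measure wealth as a sum of $k$ components, each of which may be reported only as one of $D$ brackets. Sharp bounds on inequality then remain wide at every sample size. We ask how much of this uncertainty can be removed by randomizing the thresholds, and we determine the minimax rate for the Gini coefficient over all preassigned questionnaires and all estimators. For one component the rate is $n^{-1/2}$. For $k\ge2$ and one threshold per component it is $n^{-1/(2k-1)}$. With more thresholds it is $n^{-1/2}+D^{-1}\sqrt{(\log n)/n}$ for $k=2$ and $n^{-1/2}+D^{-1}n^{-1/k}$ for $k\ge3$. Top shares and the Lorenz curve face the same curse of dimensionality, while smooth moment-based indices escape it. Adapting the thresholds to earlier interviews eases the curse but cannot remove it.

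\medskip\noindent\textbf{Keywords:} Inequality indices, Unfolding brackets, Interval-valued data, Survey design, Minimax rates, Wealth inequality.
\end{abstract}

\section{Introduction}

Most evidence on household wealth inequality concerns a total that no respondent reports. A survey asks about bank balances, bonds, shares and other assets one at a time. A respondent who gives no amount is led through unfolding brackets, a short series of yes/no questions about thresholds. The researcher adds up the answers and is left with an interval for the total.

\citet{BGK} compute sharp bounds on inequality indices from such intervals, and they stress that a larger sample does not narrow the bounds. Two features of their wealth application suggest a further question. The first is that surveys randomize their thresholds, a fact that the bounds do not use. If the thresholds vary richly enough and independently of wealth, the index is point identified. The second is that the number of components varies. Their two savings measures have one and three, and they note that financial wealth can have ten to fifteen. For the bounds, more components simply mean a larger optimization problem.

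This paper asks how fast inequality of the total can be learned when the thresholds are randomized in the best possible way. The answer is governed by the number of components. With $n$ respondents, $k$ components and $D$ brackets per component, the smallest worst-case error for the Gini coefficient is of exact order
\begin{equation}\label{rate}
r_n=n^{-1/2}+
\begin{cases}
0, & k=1,\\
n^{-1/(2k-1)}, & k\ge2,\ D=2,\\
D^{-1}\sqrt{(\log n)/n}, & k=2,\ D\ge3,\\
D^{-1}n^{-1/k}, & k\ge3,\ D\ge3.
\end{cases}
\end{equation}
The constants do not depend on $D$. We impose no smoothness and no restriction on the dependence between components.

We distinguish two kinds of survey. In Design~1, to which \eqref{rate} refers, questionnaires are assigned before fieldwork begins. In Design~2, each questionnaire may depend on the interviews already completed. The paper makes three contributions.

First, we show that no questionnaire and no estimator can improve on \eqref{rate}. With a fixed number of brackets, $\sqrt n$ estimation of the Gini is therefore impossible as soon as two components are added together. The reason is geometric. The Gini is sensitive to how mass is arranged near a diagonal hyperplane on which the total is constant. An interview returns a box with sides parallel to the axes, and suitable rearrangements near the hyperplane affect only those boxes that have a corner close to it.

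Second, we construct questionnaires and explicit estimators that attain \eqref{rate}. A second threshold changes the exponent because it permits narrow brackets, while further thresholds change only the factor $1/D$. The same rates hold for the whole Lorenz curve and for top shares, up to a logarithm in one case. Smooth moment-based indices can be estimated at rate $\sqrt n$ for every $k$. Indices that are equally easy to estimate from exact data thus have very different rates under bracketing.

Finally, we measure the gain from Design~2. The exponent $1/(2k-1)$ becomes $1/(2k-2)$ for $k\ge3$, and $1/k$ becomes $1/(k-1)$ for $k\ge5$. In the latter case, unlimited adaptation is worth exactly one component.

Section~\ref{sec:setup} defines the designs and indices. Sections~\ref{sec:d1} and~\ref{sec:d2} treat the two designs. Section~\ref{sec:app} returns to wealth surveys, and Section~\ref{sec:concl} lists what remains open. All proofs are in the supplement.

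\paragraph{Related literature.}
The closest work is \citet{BGK}, which builds on \citet{Gastwirth} and \citet{Stoye}. Its $\sqrt n$ theory concerns the endpoints of the identified set, whereas our target is the index itself. \citet{Gautier} estimates inequality from bracketed wealth components with a parametric Bayesian model.

It is well known that varying the thresholds restores identification. This is the basis of the theory of interval censoring \citep{GW}, and it is used for data collection by \citet{Ding} and \citet{CMR}. For a scalar outcome, smooth functionals are estimable at rate $\sqrt n$ \citep{HW}, so the first line of \eqref{rate} is classical. In that setting a second threshold is known to improve parametric efficiency \citep{HLK} and to give a logarithmic gain for the distribution function \citep{Birge}. For vector outcomes, \citet{GaoW} obtain the Hellinger rate $n^{-1/3}$ up to logarithms in every dimension. That result concerns probabilities of orthants and does not give the rate for the distribution of a sum.

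Minimax theory with restricted queries covers scalar means \citep{LS} and densities \citep{ACST}, and \citet{BRS} show that interaction changes the rate for a quadratic functional under local privacy. Our problem differs in that the variable of interest cannot be queried at all, only its summands. To our knowledge, no case of \eqref{rate} with $k\ge2$ was previously known.

The proofs borrow several tools. These are the two-point method \citep{Tsybakov}, the allocation of a sample across scales in multilevel Monte Carlo \citep{Giles}, and the duality between Lorenz curves and expected excesses \citep{OR}. Our unbiased statistic is a localized, randomized form of the mixed-derivative identity behind the Koksma--Hlawka inequality. Our use of coarse scales to discipline fine ones is related to tree thresholding \citep{Autin} and to dyadic search for heavy hitters \citep{CM}.

\section{Survey Designs and Inequality Indices}\label{sec:setup}

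Respondents $i=1,\dots,n$ hold independent copies of a vector $X=(X_1,\dots,X_k)\in[0,1]^k$ with law $P$. Write $\sigma(x)=x_1+\dots+x_k$. The total $Y=\sigma(X)$ has mean $\mu$, distribution function $F$ and Lorenz curve $L(u)=\mu^{-1}\int_0^uF^{-1}$. Let $\mathcal P$ be the set of all laws on the cube with $\mu\ge k/4$. The cube plays the role of a top code, and the floor on the mean keeps denominators away from zero.

A \emph{questionnaire} with $D\ge2$ brackets takes up each component once. It partitions $[0,1]$ into at most $D$ intervals and records the interval containing that component. The order of the components and their brackets may depend on the respondent's earlier answers. A questionnaire thus defines a partition $\Pi$ of the cube into at most $D^k$ boxes. One threshold gives $D=2$, two thresholds give $D=3$, and $q$ unfolding questions give $D=2^q$.

\begin{definition}[Design 1]
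The questionnaires $\Pi_1,\dots,\Pi_n$ are functions of a random seed $\omega$. The law of the seed is chosen by the survey and may depend on $n$.
\end{definition}

\begin{definition}[Design 2]
Questionnaire $\Pi_i$ is a function of $\omega$ and of the answers of respondents $1,\dots,i-1$.
\end{definition}

\begin{assumption}\label{ass}
The seed is independent of the respondents' holdings. The researcher observes the seed and, for each $i$, the box of $\Pi_i$ that contains respondent $i$'s vector.
\end{assumption}

This assumption is maintained throughout. Randomization guarantees its first part. The second part excludes anchoring effects and unfinished bracket sequences.

Our main interest is in the linear measures of \citet{Mehran}. For a finite nonzero measure $\nu$ on $(0,1)$, let
\begin{equation}\label{index}
I_\nu=\int\{u-L(u)\}\,\nu(du)=\frac1\mu\int_0^k\phi(F(y))\,dy,
\qquad \phi(p)=\int\{\min(u,p)-up\}\,\nu(du).
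\end{equation}
The second equality follows from $\int_0^uF^{-1}=\int_0^k(u-F)^+$. The function $\phi$ is concave and Lipschitz. These indices are population versions of Schur-convex linear-fractional indices, and two examples matter most.

\textbf{Gini coefficient.} The choice $\nu(du)=2\,du$ gives $\phi(p)=p(1-p)$ and $G=\E(Y-Y')^+/\mu$, where $Y'$ is an independent copy of $Y$.

\textbf{Top share.} A unit mass at $1-p$ gives the share of the richest fraction $p$, minus $p$.

The minimax risk of an index $I$ is
\[
R_n(I)=\inf\ \sup_{P\in\mathcal P}\E|\hat I-I(P)|,
\]
where the infimum is over all surveys in Design~1 and all estimators. Define $R_n(L)$ in the same way with loss $\sup_u|\hat L(u)-L(u)|$, and write $R_n^{\seq}$ for Design~2. Unless stated otherwise, the positive constants $c$, $C$, $n_0$ and those implicit in $\asymp$ depend only on $k$ and $\nu$. All risk bounds hold for $n\ge n_0$, uniformly in $D$.

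As a benchmark, consider the information used by \citet{BGK}. Adding up the bracket endpoints gives an interval $[\underline Y,\overline Y]$. The identified set consists of the Gini coefficients of all random variables that lie in this interval almost surely.

\begin{prop}\label{prop:width}
Let questionnaires be drawn independently from any fixed distribution. For some $P\in\mathcal P$, the identified set based on $[\underline Y,\overline Y]$ has width at least $3/(16kD)$.
\end{prop}

Randomization alone therefore does not close the bounds. The estimator must make use of the way in which the thresholds were drawn.

\section{Estimation in Design 1}\label{sec:d1}

\subsection{Minimax rates}

\begin{theorem}\label{thm:gini}
For all $k\ge1$ and $D\ge2$, $R_n(G)\asymp r_n$, where $r_n$ is given by \eqref{rate}.
\end{theorem}

The theorem also determines the length of valid confidence intervals. By Markov's inequality, an interval $\hat G\pm Cr_n$ has coverage at least $0.9$ throughout $\mathcal P$. The proof shows that every interval with this coverage has worst-case expected length at least $cr_n$. The next result extends the rate beyond the Gini.

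\begin{theorem}\label{thm:lorenz}
Let $\nu$ be any finite nonzero measure on $(0,1)$.
\begin{itemize}
\item[(a)] If $k\ne2$ or $D=2$, then $R_n(I_\nu)\asymp R_n(L)\asymp r_n$.
\item[(b)] If $k=2$ and $D\ge3$, both risks lie between $cr_n$ and $Cr_n\log n$.
\end{itemize}
\end{theorem}

The upper bounds in Theorem~\ref{thm:lorenz} use a single survey and a single estimated Lorenz curve for all $\nu$. The survey need not know which index its users will compute.

\subsection{Window questions}

Set $h_j=2^{-j}$, $m=\max\{1,\lfloor(D-1)/2\rfloor\}$ and $p_j=\min(1,mh_j)$. A \emph{cell of level $j$} is an interval $[z,z+h_j)$ with $z\in h_j\mathbb Z$. When cells are used to partition $[0,1]$ or $[0,k]$, the last one is closed.

The \emph{level-$j$ questionnaire} treats each component $l$ independently, as follows. Select $\min(m,2^j)$ of the cells of $[0,1]$ uniformly at random. Draw a fair coin $b_l\in\{0,1\}$ and a uniform variable $U_l\in[0,1]$. In each selected cell, call the part at or above $z+b_lU_lh_j$ a \emph{window}. The brackets are the windows and the gaps between them. There are at most $2m+1$ brackets, so every level is available when $D\ge3$. Level $0$ uses at most one threshold and is also available when $D=2$.

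Let $H=1$ if every component falls in a window, and $H=0$ otherwise. When $H=1$, let $T$ be the sum of the left endpoints of these $k$ windows. With $b=b_1+\dots+b_k$, define the observable statistic
\[
W_j[f]=(2/p_j)^k\,H\,h_j^{\,b}f^{(b)}(T).
\]

\begin{lemma}\label{lem:window}
For $f\in C^k(\mathbb R)$, $\E(W_j[f]\mid X)=f(Y)$. Moreover $\Pr(H=1\mid X)\le p_j^k$, and $0\le Y-T\le kh_j$ when $H=1$.
\end{lemma}

Level $0$ is all that is needed for indices built from smooth moments.

\begin{prop}\label{prop:moments}
Let $I$ be a continuously differentiable function of finitely many moments $\E f(Y)$, with each $f\in C^k(\mathbb R)$. Give every respondent an independent level-$0$ questionnaire, and replace each moment by the sample mean of $W_0[f]$. The resulting estimator is $\sqrt n$-consistent and asymptotically normal.
\end{prop}

This covers the squared coefficient of variation and the Kolm indices. When $Y$ has a known positive lower bound, it also covers the Theil, generalized entropy and Atkinson indices, since $f$ can be modified below that bound.

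\subsection{Estimators for the Lorenz curve and the Gini}

The Lorenz curve is determined by the expected excess $\pi(s)=\E(Y-s)^+$, $s\in[0,k]$. Given an estimator $\hat\pi$, we set
\begin{equation}\label{lorenzhat}
\hat\mu=\max\{\hat\pi(0),k/4\},\qquad
\hat L(u)=1-\hat\mu^{-1}\inf_{s\in[0,k]}\{(1-u)s+\hat\pi(s)\}.
\end{equation}
The function $(y-s)^+$ has a kink, so we split it into smooth pieces. Fix a smooth nondecreasing $\kappa$ that equals $0$ on $(-\infty,2k]$ and $1$ on $[4k,\infty)$. The function $\rho(u)=u\{\kappa(u)-\kappa(u/2)\}$ takes values in $[0,8k]$ and vanishes outside $[2k,8k]$. For $|u|\le k$, the sum below telescopes to $u\kappa(u/h_J)$, so
\begin{equation}\label{telescope}
0\le u^+-\sum_{j=1}^Jh_j\rho(u/h_j)\le4kh_J .
\end{equation}
Write $A_j^g(s)=\E g((Y-s)/h_j)$. Then $\sum_{j\le J}h_jA_j^\rho$ is uniformly within $4kh_J$ of $\pi$. Let $J$ be the smallest positive integer with $h_J\le r_n$, and put $d_j=h_J/h_j$.

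\paragraph{Two or more thresholds.}
Assign each respondent independently to a level $j\in\{1,\dots,J\}$ with probability
\begin{equation}\label{weights}
w_j\propto h_j^{1/2}+d_j^{1/8}+1/J .
\end{equation}
Let $\hat A_j^\rho(s)$ be the sum of $W_j[\rho((\cdot-s)/h_j)]$ over the respondents at level $j$, divided by $nw_j$. Set $\hat\pi=\sum_jh_j\hat A_j^\rho$.

For $k=2$ we estimate the Gini directly from pairs. If respondents $i\ne i'$ are both at level $j$, let
\begin{equation}\label{kernel}
K_{ii'}=\frac{h_j}{w_j^2}\Big(\frac2{p_j}\Big)^{2k}HH'(-1)^{b'}\rho^{(b+b')}\Big(\frac{T-T'}{h_j}\Big),
\end{equation}
where primes refer to $i'$. Let $K_{ii'}=0$ if their levels differ. The estimator is $\hat G=\bar K/\hat\mu$, where $\bar K$ is the average over ordered pairs.

\paragraph{One threshold.}
Everyone receives an independent level-$0$ questionnaire, and $\hat A_j^g(s)$ is the sample mean of $W_0[g((\cdot-s)/h_j)]$. These estimates are noisy even where $Y$ has little mass, so we cap them using coarser scales. Fix a smooth even function $\zeta$, nonincreasing on $[0,\infty)$, that equals $8k$ on $[-8k,8k]$ and vanishes outside $[-9k,9k]$. Then
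\begin{equation}\label{order}
0\le A_j^\rho\le A_j^\zeta\le A_{j-1}^\zeta\le\dots\le A_1^\zeta .
\end{equation}
We impose these inequalities by setting
\begin{equation}\label{cap}
\tilde A_j=\big\{\min(\hat A_j^\rho,\hat A_1^\zeta,\dots,\hat A_j^\zeta)\big\}^+,\qquad
\hat\pi=\sum_{j=1}^Jh_j\tilde A_j .
\end{equation}

\subsection{Robustness of the lower bounds}

The least favorable populations contain a group of households with similar totals and dissimilar portfolios. The next result shows that the curse of dimensionality survives when most respondents report exactly, and also when such clustering is ruled out.

\begin{prop}\label{prop:robust}
Let $k\ge2$ and consider the Gini coefficient. The constants may also depend on $\epsilon$, $\ell_0$ and $\alpha$ below.
\begin{itemize}
\item[(a)] Suppose a population share $\epsilon<1$ reports $X$ exactly. Membership of this group is independent of the seed and may depend on $X$ in an unknown way. Then Theorem~\ref{thm:gini} continues to hold.
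\item[(b)] If every bracket must have length at least $\ell_0>0$, the minimax risk in Design~1 is at least $cn^{-1/(2k-1)}$.
\item[(c)] Let $\alpha\ge0$ be an integer. Restrict $P$ to have a density $f$ such that $f-1$ and its partial derivatives up to order $\alpha$ are bounded by $1/2$. In either design, the minimax risk is at least $c(nD^k)^{-(2\alpha+2)/(2\alpha+k)}$.
\end{itemize}
\end{prop}

Part (b) shows that narrow brackets are necessary for the gain from a second threshold. By part (c), for fixed $D$, smoothness of order $\alpha$ cannot restore the $\sqrt n$ rate when $k>2\alpha+4$.

\section{Estimation in Design 2}\label{sec:d2}

A sequential survey can first find the values of the total around which households cluster. It can then aim the question on the last component at those values. It cannot aim the other $k-1$ questions, because a given total is compatible with many portfolios. For $k\ge2$ define
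\[
r_n^{\seq}=n^{-1/2}+
\begin{cases}
n^{-1/(2k-2)}, & D=2,\\
D^{-1}n^{-1/(k-1)}, & D\ge3.
\end{cases}
\]

\begin{theorem}\label{thm:seq}
Let $k\ge2$, and let $\nu$ be any finite nonzero measure on $(0,1)$.
\begin{itemize}
\item[(a)] For all $D\ge2$, $R_n^{\seq}(I_\nu)\ge cr_n^{\seq}$.
\item[(b)] If $D=2$ and $k\ge3$, or if $D\ge3$ and $k\ge5$, then $R_n^{\seq}(I_\nu)\asymp R_n^{\seq}(L)\asymp r_n^{\seq}$.
\end{itemize}
\end{theorem}

With four or more components and a fixed number of brackets, no survey attains the $\sqrt n$ rate. Part (a) allows the questionnaire to be revised after every interview. The survey that proves part (b) revises it only $O(\log n)$ times.

\section{Application to wealth surveys}\label{sec:app}

\citet{BGK} use $n=4{,}422$ households from the English Longitudinal Study of Ageing. The thresholds in those data come from a short fixed list, so the Gini remains partially identified and bounds are the appropriate tool. Our results describe what a redesigned questionnaire could achieve.

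For their one-component savings measure, a single random threshold gives the parametric rate. For their three-component measure, the best preassigned questionnaires give $n^{-1/5}$ with one threshold and $n^{-1/3}$ with two. For $k\ge3$ and $D\ge3$, randomization multiplies the benchmark $1/D$ of Proposition~\ref{prop:width} by $n^{-1/k}$. At their sample size this factor is $0.06$ for $k=3$, $0.43$ for $k=10$ and $0.57$ for $k=15$. These figures illustrate the exponents only, since the constants depend on $k$.

The rates also compare longer interviews with larger samples. One more unfolding question per component doubles $D$. This reduces $D^{-1}n^{-1/k}$ as much as multiplying the sample by $2^k$. For $k\ge3$, the parametric rate holds exactly when $D$ is at least of order $n^{1/2-1/k}$. For $k=2$ the corresponding order is only $\sqrt{\log n}$.

Finally, suppose respondents can correctly answer a question about the total, such as the overview question in the French survey studied by \citet{Gautier}. One such question with a random threshold reduces the problem to $k=1$. It then gives a better rate than any fixed number of preassigned questions about two or more components.

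\section{Conclusion}\label{sec:concl}

Randomized thresholds turn identification uncertainty about inequality into estimation error. For the Gini coefficient we have found the exact order of that error under preassigned questionnaires, for every number of components and brackets. It deteriorates quickly with the number of components, and neither exact reports by most households nor adaptive fieldwork prevents this.

Three gaps remain. Theorem~\ref{thm:lorenz}(b) leaves a factor $\log n$ for indices other than the Gini. We have not determined the sequential rate for the small values of $k$ excluded from Theorem~\ref{thm:seq}(b). We also do not claim that Proposition~\ref{prop:robust}(c) is sharp. Beyond these, it would be useful to know how much of the gain from narrow brackets survives rounding and anchoring by respondents.

\begin{thebibliography}{99}\small
\bibitem[Acharya et~al.(2021)]{ACST} Acharya, J., C. Canonne, A. Singh, and H. Tyagi (2021): ``Optimal Rates for Nonparametric Density Estimation under Communication Constraints,'' \emph{Advances in Neural Information Processing Systems}, 34.
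\bibitem[Autin(2008)]{Autin} Autin, F. (2008): ``On the Performances of a New Thresholding Procedure Using Tree Structure,'' \emph{Electronic Journal of Statistics}, 2, 412--431.
\bibitem[Banks, Glinnan, and Komarova(2025)]{BGK} Banks, J., T. Glinnan, and T. Komarova (2025): ``Bounds on Inequality with Incomplete Data,'' arXiv:2512.07709.
\bibitem[Birg\'e(1999)]{Birge} Birg\'e, L. (1999): ``Interval Censoring: A Nonasymptotic Point of View,'' \emph{Mathematical Methods of Statistics}, 8, 285--298.
\bibitem[Butucea, Rohde, and Steinberger(2023)]{BRS} Butucea, C., A. Rohde, and L. Steinberger (2023): ``Interactive versus Noninteractive Locally Differentially Private Estimation: Two Elbows for the Quadratic Functional,'' \emph{Annals of Statistics}, 51, 464--486.
\bibitem[Chan, M\'aty\'as, and Reguly(2024)]{CMR} Chan, F., L. M\'aty\'as, and \'A. Reguly (2024): ``Modelling with Discretized Variables,'' arXiv:2403.15220.
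\bibitem[Cormode and Muthukrishnan(2005)]{CM} Cormode, G., and S. Muthukrishnan (2005): ``An Improved Data Stream Summary: The Count-Min Sketch and Its Applications,'' \emph{Journal of Algorithms}, 55, 58--75.
\bibitem[Ding and Ding(2021)]{Ding} Ding, J., and B. Ding (2021): ``Interval Privacy: A Framework for Privacy-Preserving Data Collection,'' arXiv:2106.09565.
\bibitem[Gao and Wellner(2013)]{GaoW} Gao, F., and J. Wellner (2013): ``Global Rates of Convergence of the MLE for Multivariate Interval Censoring,'' \emph{Electronic Journal of Statistics}, 7, 364--380.
\bibitem[Gastwirth(1972)]{Gastwirth} Gastwirth, J. (1972): ``The Estimation of the Lorenz Curve and Gini Index,'' \emph{Review of Economics and Statistics}, 54, 306--316.
\bibitem[Gautier(2011)]{Gautier} Gautier, E. (2011): ``Hierarchical Bayesian Estimation of Inequality Measures with Nonrectangular Censored Survey Data with an Application to Wealth Distribution of French Households,'' \emph{Annals of Applied Statistics}, 5, 1632--1656.
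\bibitem[Giles(2008)]{Giles} Giles, M. (2008): ``Multilevel Monte Carlo Path Simulation,'' \emph{Operations Research}, 56, 607--617.
\bibitem[Groeneboom and Wellner(1992)]{GW} Groeneboom, P., and J. Wellner (1992): \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}, Birkh\"auser.
\bibitem[Hanemann, Loomis, and Kanninen(1991)]{HLK} Hanemann, M., J. Loomis, and B. Kanninen (1991): ``Statistical Efficiency of Double-Bounded Dichotomous Choice Contingent Valuation,'' \emph{American Journal of Agricultural Economics}, 73, 1255--1263.
\bibitem[Huang and Wellner(1995)]{HW} Huang, J., and J. Wellner (1995): ``Asymptotic Normality of the NPMLE of Linear Functionals for Interval Censored Data, Case 1,'' \emph{Statistica Neerlandica}, 49, 153--163.
\bibitem[Lau and Scarlett(2026)]{LS} Lau, I., and J. Scarlett (2026): ``Non-Adaptive 1-Bit Mean Estimation: Minimax Rates and the Sample-Interval Tradeoff,'' arXiv:2609.08564.
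\bibitem[Mehran(1976)]{Mehran} Mehran, F. (1976): ``Linear Measures of Income Inequality,'' \emph{Econometrica}, 44, 805--809.
\bibitem[Ogryczak and Ruszczy\'nski(2002)]{OR} Ogryczak, W., and A. Ruszczy\'nski (2002): ``Dual Stochastic Dominance and Related Mean-Risk Models,'' \emph{SIAM Journal on Optimization}, 13, 60--78.
\bibitem[Stoye(2010)]{Stoye} Stoye, J. (2010): ``Partial Identification of Spread Parameters,'' \emph{Quantitative Economics}, 1, 323--357.
\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.
\end{thebibliography}

\clearpage
\begin{center}{\LARGE\textbf{Online Supplement}}\end{center}
\appendix

\section{Proofs of upper bounds}

\subsection{Preliminary results}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Fix a component $l$ whose value $x$ lies in the cell with left endpoint $z$. Put $T_l=z+b_lU_lh_j$, and let $H_l$ indicate that this cell is selected and $T_l\le x$. The cell is selected with probability $p_j$. Conditioning on $b_l$ gives, for $g\in C^1$,
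\begin{equation}\label{onecoord}
\E\big[(2/p_j)H_l\,h_j^{b_l}g^{(b_l)}(T_l)\big]=g(z)+\int_z^xg'(t)\,dt=g(x).
\end{equation}
The randomizations are independent across components. Apply \eqref{onecoord} to one component at a time, with $g$ a translate of a derivative of $f$ of order at most $k-1$. This gives the conditional mean. The other claims follow from $H=\prod_lH_l$ and from $0\le X_l-T_l\le h_j$ when $H_l=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The statistics $W_0[f]$ are i.i.d.\ across respondents and unbiased. They are bounded because $T\in[0,k]$. Apply the central limit theorem and the delta method.
\end{proof}

We next reduce the Lorenz curve to $\pi$. For every $s$ we have $\int_u^1F^{-1}\le(1-u)s+\pi(s)$, with equality at a $u$-quantile in $[0,k]$. The infimum in \eqref{lorenzhat} is therefore within $\|\hat\pi-\pi\|_\infty$ of $\mu\{1-L(u)\}$. Also $|\hat\mu-\mu|\le|\hat\pi(0)-\pi(0)|$ and $\hat\mu\ge k/4$. Hence
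\begin{equation}\label{reduce}
\|\hat L-L\|_\infty\le(8/k)\|\hat\pi-\pi\|_\infty .
\end{equation}
Substituting $\hat L$ in \eqref{index} gives $R_n(I_\nu)\le CR_n(L)$, and likewise in Design~2.

\begin{lemma}\label{lem:sup}
Let $g$ be smooth with compact support, and let $h>0$. Let $Z(s)$ be the centered average of $N$ independent copies of $Mg^{(b)}((T-s)/h)$, where $M$ and $T$ are bounded random variables and $b\in\{0,\dots,k\}$ is random. Then $\E\sup_sZ(s)^2\le C\,\E M^2/N$, where $C$ depends only on $g$ and $k$.
\end{lemma}

\begin{proof}
Integrating the pointwise variance over $s\in\mathbb R$ gives $\E\|Z\|_2^2\le Ch\,\E M^2/N$ and $\E\|Z'\|_2^2\le Ch^{-1}\E M^2/N$. Since $Z$ has compact support, $\sup Z^2\le2\|Z\|_2\|Z'\|_2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We use the following facts without further comment. The choice of $J$ gives $h_J\asymp r_n$ and $J\le C\log n$. The normalizing sum in \eqref{weights} is bounded, so $w_j\ge c\max(h_j^{1/2},d_j^{1/8},1/J)$. Fixed positive powers of $h_j$ and of $d_j$ have bounded sums over $1\le j\le J$. Finally, $m\ge D/4$.

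Each point lies within $9kh_j$ of at most $18k+2$ cells of level $j$. Consequently
\begin{equation}\label{mass}
\sum_{\text{cells }Q\text{ of level }j}\ \sup_{s\in Q}A_j^\zeta(s)\le C .
\end{equation}

\subsection{Upper bounds in Theorems~\ref{thm:gini} and~\ref{thm:lorenz}}

\emph{Case 1: $k=1$.} Ask whether $X\ge U$, with $U$ uniform on $[0,1]$. The observed variable $U\mathbf 1\{U\le X\}$ has survival function $\pi$. By the Dvoretzky--Kiefer--Wolfowitz inequality, its empirical survival function satisfies $\E\|\hat\pi-\pi\|_\infty\le Cn^{-1/2}$. Apply \eqref{reduce}.

\medskip\noindent\emph{Case 2: $k\ge2$ and $D\ge3$.} Put
\[
V_j=\frac{h_j^2}{w_jp_j^k}\le\frac{h_j^2}{w_j}+\frac{h_j^2}{w_j(mh_j)^k}.
\]
Apply Lemma~\ref{lem:sup} with $M=w_j^{-1}(2/p_j)^kH\mathbf 1\{\text{level}=j\}$. Lemma~\ref{lem:window} shows that $\hat A_j^\rho$ is unbiased and that $\E M^2\le4^k/(w_jp_j^k)$. With \eqref{telescope} this gives
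\[
\E\|\hat\pi-\pi\|_\infty\le4kh_J+C\sum_{j=1}^J(V_j/n)^{1/2}.
\]
If $k\ge3$, then $n(mh_J)^k\ge c$, and so
\[
(V_j/n)^{1/2}\le Cn^{-1/2}h_j^{3/4}+Ch_J\,d_j^{\,k/2-17/16}.
\]
The sum is at most $Cr_n$. If $k=2$, then $V_j\le C(h_j^{3/2}+J/m^2)$, and the sum is at most $Cr_n\log n$. By \eqref{reduce}, this proves the upper bounds of Theorem~\ref{thm:lorenz} in this case.

It remains to remove the logarithm for the Gini when $k=2$. Here $V:=\max_jV_j\le Cnr_n^2$. Applying Lemma~\ref{lem:window} to each respondent in \eqref{kernel} gives
\[
\E K_{12}=\sum_jh_j\,\E\rho((Y-Y')/h_j).
\]
By \eqref{telescope}, this is within $4kh_J$ of $\mu G$. Let $\mathcal E_j$ be the event $kh_j\le Y-Y'\le9kh_j$. At most four of these events occur together, so $\sum_j\Pr(\mathcal E_j)\le4$. At level $j$, the support of $\rho$ and Lemma~\ref{lem:window} show that $K_{12}$ vanishes outside $\mathcal E_j$. Hence
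\[
\E K_{12}^2\le C\sum_jV_j^2h_j^{-2}\Pr(\mathcal E_j)\le CV^2/h_J^2 .
\]
Now condition on the holdings and randomization of respondent 1, who is at level $j$. The conditional mean of $K_{12}$ is
\[
h_jw_j^{-1}(2/p_j)^kH\int\rho^{(b)}((T-y)/h_j)\,dF(y).
\]
Its absolute value is at most $Ch_jw_j^{-1}p_j^{-k}H\Pr(\mathcal E_j\mid Y)$. Its second moment is therefore at most $C\sum_jV_j\Pr(\mathcal E_j)\le CV$. The same bound holds when we condition on respondent 2.

Terms of $\bar K$ with no common respondent are independent. By the bounds just obtained, terms with exactly one common respondent have covariance at most $CV$. Thus
\[
\operatorname{Var}\bar K\le C\{V/n+V^2/(nh_J)^2\}\le Cr_n^2 .
\]
Similarly, a level-$j$ respondent contributes to $\hat\pi(0)$ only if $2kh_j\le Y\le9kh_j$, so $\operatorname{Var}\hat\pi(0)\le CV/n\le Cr_n^2$. The bias of $\hat\pi(0)$ is at most $4kh_J$. Since $|\hat G-G|\le(4/k)(|\bar K-\mu G|+|\hat\mu-\mu|)$, we obtain $\E|\hat G-G|\le Cr_n$.

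\medskip\noindent\emph{Case 3: $k\ge2$ and $D=2$.} Let $\tau_j=(nh_j^{2k-1})^{-1/2}$. Since $nh_J^{2k-1}\ge c$, we have $\tau_j\le Cd_j^{3/2}$.

\smallskip\noindent\emph{Step 1. The error on one cell.} Fix a smooth compactly supported $g$, and let $Z=\hat A_j^g-A_j^g$. The summands of $\hat A_j^g(s)$ are copies of
\[
W=2^kHh_j^{-b}g^{(b)}((T-s)/h_j),\qquad T=\sum_lb_lU_l .
\]
If $b=0$, then $|W|\le C$. Given coins with $b\ge1$, the variable $T$ has a density bounded by one. Hence $\E W^2\le Ch_j^{1-2k}$ and $\E W^4\le Ch_j^{1-4k}$. Because $nh_j\ge c$,
\begin{equation}\label{fourth}
\E Z(s)^4\le C\{(\E W^2/n)^2+\E W^4/n^3\}\le C\tau_j^4 .
\end{equation}
The process $h_jZ'$ has the same form with $-g'$ in place of $g$, so it obeys the same bound. On a cell $Q$ of level $j$ we have $\sup_Q|Z|\le h_j^{-1}\int_Q(|Z|+h_j|Z'|)$. Jensen's inequality then yields
\begin{equation}\label{cellsup}
\E\sup_Q|Z|^4\le C\tau_j^4 .
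\end{equation}

\smallskip\noindent\emph{Step 2. Only a few cells matter.} Let $\varepsilon_\ell(s)=\max_{g\in\{\rho,\zeta\}}|\hat A_\ell^g(s)-A_\ell^g(s)|$. Fix $j$ and $\lambda\in(0,1]$. Put $S_0=[0,k]$ and $S_\ell=\{s\in[0,k]:A_\ell^\zeta(s)>\lambda\}$ for $\ell\ge1$. These sets decrease by \eqref{order}. We claim that
\begin{equation}\label{capbound}
\|\tilde A_j-A_j^\rho\|_\infty\le\lambda+\sum_{\ell=1}^j\sup_{S_{\ell-1}}\varepsilon_\ell ,
\end{equation}
where an empty supremum is zero.

Suppose first that $s\in S_j$. Formula \eqref{cap} is $1$-Lipschitz in the maximum norm, and by \eqref{order} it returns $A_j^\rho$ at the true values. The error is thus at most $\max_{\ell\le j}\varepsilon_\ell(s)$, and $s$ belongs to every $S_{\ell-1}$. Otherwise $s\in S_{\ell-1}\setminus S_\ell$ for some $\ell\le j$. Then $A_j^\rho(s)$ and $\tilde A_j(s)$ both lie in $[0,\lambda+\varepsilon_\ell(s)]$. This proves \eqref{capbound}.

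\smallskip\noindent\emph{Step 3. Summation.} By \eqref{mass}, $S_{\ell-1}$ is covered by at most $C/\lambda$ cells of level $\ell$. Summing \eqref{cellsup} over them gives $\E\sup_{S_{\ell-1}}\varepsilon_\ell\le C\lambda^{-1/4}\tau_\ell$. The $\tau_\ell$ grow geometrically. Taking $\lambda=d_j^{6/5}$ in \eqref{capbound} therefore gives
\[
\E\|\tilde A_j-A_j^\rho\|_\infty\le\lambda+C\lambda^{-1/4}\tau_j\le Cd_j^{6/5}.
\]
It follows that $\E\|\hat\pi-\pi\|_\infty\le4kh_J+Ch_J\sum_jd_j^{1/5}\le Cr_n$. Apply \eqref{reduce}. \qed

\subsection{Upper bound in Theorem~\ref{thm:seq}(b)}

Define $J$, $d_j$ and $w_j$ as before, with $r_n^{\seq}$ in place of $r_n$. Let $N_j=\lceil d_j^{-9/8}\rceil$. Stage $j=1,\dots,J$ uses $n_j=\lfloor nw_j\rfloor$ new respondents. For $n\ge n_0$ we have $n_j\ge nw_j/2$, because $w_j\ge c/J$.

\smallskip\noindent\emph{Step 1. Active sets.} Start with $\mathcal A_1=[0,k]$. Stage $j$ produces estimates $\hat A_j^\rho$ and $\hat A_j^\zeta$ on $\mathcal A_j$, as described in Steps 2 and 3. Let $\varepsilon_j$ be the larger of their uniform errors on $\mathcal A_j$. Score each level-$j$ cell $Q\subseteq\mathcal A_j$ by $\sup_Q\hat A_j^\zeta$. Let $\mathcal A_{j+1}$ be the union of the $N_j$ cells with the highest scores, or of all cells if there are fewer. Set
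\[
\hat\pi=\sum_{j=1}^Jh_j\hat A_j^\rho\mathbf 1_{\mathcal A_j}.
\]

Suppose $s$ is dropped after stage $j$. By \eqref{mass}, one of the $N_j$ retained cells has $\sup_QA_j^\zeta\le C/N_j$. Comparing scores gives $A_j^\zeta(s)\le C/N_j+2\varepsilon_j$. By \eqref{order}, the omitted terms satisfy $\sum_{\ell>j}h_\ell A_\ell^\rho(s)\le h_jA_j^\zeta(s)$. Since $\sum_jh_j/N_j\le Ch_J$, we obtain
\begin{equation}\label{seqerr}
\|\hat\pi-\pi\|_\infty\le Ch_J+C\sum_jh_j\varepsilon_j .
\end{equation}

Let $\mathcal C_j$ be the collection of level-$j$ cells of $\mathbb R$ within distance $9kh_j$ of $\mathcal A_j$. Its size satisfies $|\mathcal C_j|\le C\min(N_j,1/h_j)$. For $s\in\mathcal A_j$ and $g\in\{\rho,\zeta\}$, the support of $f=g((\cdot-s)/h_j)$ is covered by $\mathcal C_j$. We now condition on the earlier stages.

\smallskip\noindent\emph{Step 2. The case $D\ge3$, $k\ge5$.} Treat the first $k-1$ components as in the level-$j$ questionnaire. If they all fall in windows, let $T^*$ be the sum of the left endpoints. Draw a cell $[z,z+h_j)$ uniformly from $\mathcal C_j$ and put $T=z+b_kU_kh_j$. Ask whether $T\le T^*+X_k<z+h_j$, which uses two thresholds for $X_k$. Let $H$ indicate that all $k$ answers fall in their windows.

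Let $\hat A_j^g(s)$ be the stage average of $Mg^{(b)}((T-s)/h_j)$, where $M=2^kp_j^{1-k}|\mathcal C_j|H$. This is unbiased on $\mathcal A_j$. To see this, apply \eqref{onecoord} first to the value $T^*+X_k$, with selection probability $1/|\mathcal C_j|$, and then to the other components. Cells outside $\mathcal C_j$ do not matter, because $f$ and its derivatives vanish there.

We have $\E M^2\le C|\mathcal C_j|p_j^{1-k}$, so Lemma~\ref{lem:sup} gives
\[
\E\varepsilon_j\le C\big\{|\mathcal C_j|/(nw_jp_j^{k-1})\big\}^{1/2}.
\]
If $p_j=1$, use $|\mathcal C_j|\le C/h_j$ to get $h_j\E\varepsilon_j\le Cn^{-1/2}h_j^{1/4}$. If $p_j=mh_j$, then $np_j^{k-1}\ge cd_j^{1-k}\ge cd_j^{-4}$. Using $|\mathcal C_j|\le CN_j$, we get $\E\varepsilon_j\le Cd_j^{11/8}$, that is, $h_j\E\varepsilon_j\le Ch_Jd_j^{3/8}$. The right side of \eqref{seqerr} thus has expectation at most $Cr_n^{\seq}$.

\smallskip\noindent\emph{Step 3. The case $D=2$, $k\ge3$.} Treat the first $k-1$ components as in the level-$0$ questionnaire, with threshold sum $T^*$ and coin sum $b^*$. Draw $T$ uniformly from the union of $\mathcal C_j$, and ask whether $X_k\ge T-T^*$. Let $H$ indicate that every component is at or above its threshold. Let $\hat A_j^g(s)$ be the stage average of
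\[
W=2^{k-1}|\mathcal C_j|h_j\,H\,f^{(b^*+1)}(T).
\]
Integration over $T$ replaces $|\mathcal C_j|h_j\mathbf 1\{T\le T^*+X_k\}f^{(b^*+1)}(T)$ by $f^{(b^*)}(T^*+X_k)$. Then \eqref{onecoord} shows that $W$ is unbiased.

We have $|W|\le C|\mathcal C_j|h_j^{1-k}$ and $\Pr(W\ne0)\le C/|\mathcal C_j|$. Also $|\mathcal C_j|\le C/h_J\le Cn_j$. The arguments for \eqref{fourth} and \eqref{cellsup} therefore apply with $n_j$ respondents and $\tau_j^2=|\mathcal C_j|h_j^{2-2k}/n_j$. Sum \eqref{cellsup} over the at most $CN_j$ active cells and use $nh_J^{2k-2}\ge c$. This gives
\[
\E\varepsilon_j\le CN_j^{3/4}w_j^{-1/2}d_j^{\,k-1}\le Cd_j^{\,2-27/32-1/16}=Cd_j^{35/32}.
\]
Again the right side of \eqref{seqerr} has expectation at most $Cr_n^{\seq}$. In both cases \eqref{reduce} completes the proof. \qed

\section{Proofs of lower bounds}

We use the two-point method \citep[Chapter~2]{Tsybakov}. Suppose two populations have indices that differ by $\Delta>0$, and the laws of the data have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, so every estimator has risk at least $\Delta/4$ under one of them. An interval with coverage $0.9$ under both contains both values with probability at least $0.3$, so its expected length is at least $0.3\Delta$.

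Consider a family $P_t=P_0+t\,v\,dx$. Write $v(B)=\int_Bv$ and
\[
\chi(\Pi)=\sum_{B\in\Pi}\frac{v(B)^2}{P_0(B)},\qquad 0/0=0 .
\]
Divergence is bounded by the chi-square distance. In either design, the chain rule therefore shows that the divergence between the laws of the data under $P_t$ and $P_0$ is at most
\begin{equation}\label{kl}
t^2\sum_{i=1}^n\E_{P_t}\chi(\Pi_i).
\end{equation}

\subsection{The least favorable populations}

Let $k\ge2$. Fix $u_0\in(0,1)$ in the support of $\nu$, and fix $0<\gamma<\min(u_0,1-u_0)$. Put $\eta=1/(8k)$ and $S=[k/2+1/8,\,k/2+3/16]$. The populations are indexed by $s\in S$ and $0<h\le\eta/2$. No constant below depends on $s$ or $h$.

Let $\beta$ be the fraction of vertices of the cube whose coordinate sum is at most $k/2$. Let $\xi$ have density $q(z)=\frac14(1+|z-z_0|)^{-3/2}$, and set
\[
F_*(z)=\gamma\beta+(1-\gamma)\Pr(\xi\le z).
\]
Since $\gamma<u_0<1-\gamma$, we can choose $z_0$ so that $F_*(0)=u_0$.

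Define $P_0$ as follows. With probability $\gamma$, $X$ is a uniformly drawn vertex. Otherwise draw $\xi$ and, independently, draw $X_1,\dots,X_{k-1}$ i.i.d.\ uniform on $[\frac12-\eta,\frac12+\eta]$. Let $Y$ be $s+h\xi$ clipped to $[\frac k2-\frac38,\frac k2+\frac38]$, and put $X_k=Y-\sum_{l<k}X_l$. Then $X$ lies in the cube and $\mu\ge k/2-3/8\ge k/4$, so $P_0\in\mathcal P$.

On the set $\Omega=\{x:|x_l-\frac12|\le\eta\text{ for }l<k,\ |\sigma(x)-\frac k2|<\frac38\}$, the law $P_0$ has density
\[
f_0(x)=(1-\gamma)(2\eta)^{1-k}h^{-1}q\big((\sigma(x)-s)/h\big).
\]
The interval $[s-h,s+h]$ lies inside $(\frac k2,\frac{k+1}2)$, which contains no integer. Hence the distribution function $F_0$ of the total satisfies $F_0(s+hz)=F_*(z)$ for $|z|\le1$.

Fix a smooth probability density $a$ supported in $[\frac12-\frac\eta2,\frac12+\frac\eta2]^{k-1}$. Fix a smooth $\psi\ge0$, supported in $(-1,1)$, that equals $e^z$ near zero. Define
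\[
\Psi(x)=h^{k-1}a(x_1,\dots,x_{k-1})\,\psi\Big(\frac{\sigma(x)-s}h\Big),\qquad
v=\partial_1\cdots\partial_k\Psi .
\]
The support of $\Psi$ is a compact subset of $\Omega$. On it, $|v|\le C/h$ and $f_0\ge c/h$. Thus $|v|\le Cf_0$, and also $\int v=0$. So there is a fixed $t_0>0$ such that $P_t=P_0+tv\,dx$ is a probability law for $|t|\le t_0$.

For smooth $g$, integrating by parts in $x$ and then in $y$ gives
\begin{equation}\label{push}
\int g(\sigma)\,v\,dx=(-1)^k\int g^{(k)}(\sigma)\,\Psi\,dx
=\frac1h\int g(y)\,\psi^{(k)}\Big(\frac{y-s}h\Big)dy .
\end{equation}
Since $k\ge2$, the mean does not depend on $t$, and $P_t\in\mathcal P$. The total has distribution function $F_0(y)+t\psi^{(k-1)}((y-s)/h)$.

\begin{lemma}\label{lem:sep}
(a) For $t=t_0$ or $t=-t_0$, $|I_\nu(P_t)-I_\nu(P_0)|\ge ch$.

(b) If $k=2$, then $I_\nu(P_0)-I_\nu(P_{-t})\ge cth$ for all $t\in[0,t_0]$.
\end{lemma}

\begin{proof}
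By \eqref{index}, $I_\nu(P_t)-I_\nu(P_0)=(h/\mu)\{\Phi(t)-\Phi(0)\}$, where $\mu\le k$ and
\[
\Phi(t)=\int_{-1}^1\phi\big(F_*(z)+t\psi^{(k-1)}(z)\big)\,dz .
\]
The function $\Phi$ is concave and does not depend on $s$ or $h$.

The integrand of $2\Phi(0)-\Phi(t_0)-\Phi(-t_0)$ is continuous and nonnegative. At $z=0$ it equals $\int(t_0-|u-u_0|)^+\nu(du)>0$. Hence $\Phi(t_0)$ and $\Phi(-t_0)$ cannot both equal $\Phi(0)$, which proves (a).

For (b), note that $\phi'(p)=\nu((p,1))-\int u\,\nu(du)$ outside a countable set, and that $F_*$ is strictly increasing. Dominated convergence and Fubini's theorem give
\[
\Phi'(0)=\int_{-1}^1\nu\big((F_*(z),1)\big)\psi'(z)\,dz
=\int_{(F_*(-1),F_*(1))}\psi\big(F_*^{-1}(u)\big)\,\nu(du)>0 .
\]
By concavity, $\Phi(0)-\Phi(-t)\ge t\Phi'(0)$.
\end{proof}

The next lemma bounds the information in one interview. We write $\avg_s$ for the uniform average over $s\in S$.

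\begin{lemma}\label{lem:info}
Every questionnaire $\Pi$ with $D$ brackets satisfies the following.
\begin{itemize}
\item[(a)] $\chi(\Pi)\le C(Dh)^{k-1}$ for every $s$, and $\avg_s\chi(\Pi)\le C(Dh)^k$.
\item[(b)] If $D=2$, then $\chi(\Pi)\le Ch^{2k-2}$ for every $s$, and $\avg_s\chi(\Pi)\le Ch^{2k-1}$.
\item[(c)] If $k=2$, then $\sum_hh^{-2}\avg_s\chi(\Pi)\le CD^2$, where $h$ runs over the powers of two in $(0,\eta/2]$.
\end{itemize}
\end{lemma}

\begin{proof}
For a box $B$, $v(B)$ is the alternating sum of $\Psi$ over the $2^k$ corners. Thus $|v(B)|\le Ch^{k-1}$. Moreover $v(B)=0$ unless some corner has coordinate sum within $h$ of $s$, which happens for a fraction at most $Ch$ of $s\in S$. Since $|v|\le Cf_0$, we also have
\begin{equation}\label{dom}
v(B)^2/P_0(B)\le C|v(B)| .
\end{equation}

(a) There are at most $D^k$ boxes, so these facts give the averaged bound. For the pointwise bound, group the boxes by the answers on the first $k-1$ components taken up. There are at most $D^{k-1}$ groups. The boxes in a group have the form $B'\times Q$, where $B'$ is a fixed $(k-1)$-dimensional box and the intervals $Q$ partition the range of the remaining component $l$. Therefore
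\[
\sum_Q|v(B'\times Q)|\le\sum_{\text{corners }x'\text{ of }B'}\int_0^1|\partial_l\Psi(x',x_l)|\,dx_l\le Ch^{k-1}.
\]
The last step holds because the integrand is at most $Ch^{k-2}$ and vanishes outside an interval of length $2h$. Now use \eqref{dom}.

(b) When $D=2$, every bracket contains $0$ or $1$. Every box then contains a vertex, so $P_0(B)\ge\gamma2^{-k}$. Each term of $\chi(\Pi)$ is therefore at most $Ch^{2k-2}$, and it vanishes outside a fraction $Ch$ of $S$.

(c) Fix a box $B$, and let $\ell$ be the minimum of $\eta/2$ and its two side lengths. We may assume $\ell>0$, since otherwise $v(B)=0$. We claim that
\begin{equation}\label{scale}
v(B)^2/P_0(B)\le Ch\,\{\min(h/\ell,\ell/h)\}^{1/2}.
\end{equation}

If $\ell<h$, then $\ell$ is a side length of $B$. For $k=2$ the gradient of $\Psi$ is bounded by $C$, so $|v(B)|\le C\ell$. Then \eqref{dom} gives \eqref{scale}.

If $\ell\ge h$ and $v(B)\ne0$, some corner of $B$ lies in the support of $\Psi$. The box contains an open square of side $\ell$ at that corner. On this square, $|x_1-\frac12|\le\eta$ and $|\sigma(x)-s|\le3\ell\le3/32$, so the square lies in $\Omega$. There $f_0\ge ch^{-1}(h/\ell)^{3/2}$, and hence $P_0(B)\ge c(h\ell)^{1/2}$. Together with $|v(B)|\le Ch$, this gives \eqref{scale}.

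Averaging \eqref{scale} over $s$ gains a factor $Ch$. The sum of $\{\min(h/\ell,\ell/h)\}^{1/2}$ over powers of two is bounded. Summing over at most $D^2$ boxes proves (c).
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:gini}--\ref{thm:seq}}

It suffices to treat $I_\nu$, since its risk is at most $C$ times that of $L$. It also suffices to prove a lower bound for each term of the rate separately.

\smallskip\noindent\emph{The term $n^{-1/2}$, for every $k\ge1$.} Let $X=(1,\dots,1)$ with probability $p$, and $X=0$ otherwise. By \eqref{index},
\[
I_\nu=\int\min\{u,(1-u)(1/p-1)\}\,\nu(du).
\]
Let $u_0\in(0,1)$ be in the support of $\nu$, and fix a nondegenerate compact subinterval of $(\max(1/4,1-u_0),1)$. On it, $I_\nu$ decreases in $p$ at a rate bounded away from zero. Two values of $p$ at distance $cn^{-1/2}$ give divergence at most $1/2$, even if all the vectors are observed exactly.

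\smallskip\noindent\emph{Design 2.} Insert the pointwise bounds of Lemma~\ref{lem:info}(a) and (b) in \eqref{kl}. Take $h=c_1D^{-1}n^{-1/(k-1)}$ if $D\ge3$, and $h=c_1n^{-1/(2k-2)}$ if $D=2$. For a small constant $c_1$ the divergence is at most $1/2$. Lemma~\ref{lem:sep}(a) gives a separation of $ch$, which proves Theorem~\ref{thm:seq}(a).

\smallskip\noindent\emph{Design 1, with $k\ge3$ or $D=2$.} The law of $\Pi_i$ does not depend on the population, so we may average \eqref{kl} over $s$. By Lemma~\ref{lem:info}, for some $s$ the divergence is at most $Cn(Dh)^k$ if $D\ge3$, and at most $Cnh^{2k-1}$ if $D=2$. Take $h=c_1D^{-1}n^{-1/k}$ or $h=c_1n^{-1/(2k-1)}$, respectively, and apply Lemma~\ref{lem:sep}(a).

\smallskip\noindent\emph{Design 1, with $k=2$ and $D\ge3$.} For $n\ge n_0$, there are at least $c\log n$ powers of two in $[n^{-1/4},\eta/2]$. By Lemma~\ref{lem:info}(c), one such $h$ and some $s\in S$ satisfy
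\[
\sum_i\E\chi(\Pi_i)\le CnD^2h^2/\log n .
\]
Take $t=c_1(Dh)^{-1}\sqrt{(\log n)/n}$. For small $c_1$ we have $t\le t_0$, and the divergence between the data under $P_{-t}$ and $P_0$ is at most $1/2$. By Lemma~\ref{lem:sep}(b), the separation is at least $cD^{-1}\sqrt{(\log n)/n}$. \qed

\subsection{Proofs of the remaining propositions}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Let $\Gamma=[1/4,1]^k$. Let $\ell(x,\Pi)$ be the sum of the side lengths of the box $B$ containing $x$. Then $\ell(x,\Pi)\ge|B\cap\Gamma|^{1/k}$, where $|\cdot|$ denotes volume. By Jensen's inequality, the average of $\ell(x,\Pi)$ over $x\in\Gamma$ is at least
\[
|\Gamma|^{-1}\sum_{B\in\Pi}|B\cap\Gamma|^{1+1/k}\ge|\Gamma|^{1/k}/D=3/(4D).
\]
Hence some $x\in\Gamma$ has $\E\ell(x,\Pi)\ge3/(4D)$. Let $P$ be the point mass at this $x$, which has Gini coefficient zero. Now select $\underline Y$ or $\overline Y$ by a fair coin. For two independent copies, the first takes its upper endpoint and the second its lower endpoint with probability $1/4$. The selection has mean at most $k$, so its Gini coefficient is at least $\E(\overline Y-\underline Y)/(4k)\ge3/(16kD)$.
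\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
(a) An exact report determines the bracket answers, so the upper bound is unchanged. The lower bound $cn^{-1/2}$ was proved for exact data.

For the other term, choose $\gamma\in(\epsilon,1)$, $z_0=0$ and $u_0=F_*(0)$. This is allowed because $\nu$ has full support for the Gini. Let each member of the vertex group report exactly with probability $\epsilon/\gamma$, and let nobody else do so. Exact reports then have the same probabilities under every $P_t$. Under $P_0$, the bracket answer $B$ has probability at least $\int_{B\cap\Omega}f_0$, and at least $(\gamma-\epsilon)2^{-k}$ if $B$ contains a vertex. The proof of Lemma~\ref{lem:info} uses only these two kinds of lower bound, so the argument goes through.

(b) Each component has at most $1/\ell_0$ brackets. Fix an integer $N>1/\ell_0$. In the definition of $P_0$, replace the vertices by the grid $\{0,1/N,\dots,1\}^k$. Replace $S$ by a nondegenerate closed subinterval containing no multiple of $1/N$, and require $h$ to be smaller than its distance from these multiples. Let $\beta$ be the fraction of grid points whose sum lies below $S$. Lemma~\ref{lem:sep} is unchanged. Every box now contains a grid point, so the proof of Lemma~\ref{lem:info}(b) applies. The argument for $D=2$ then gives the result.

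(c) Let $P_0$ be uniform on the cube, and let $a$ be a smooth probability density with compact support in $(0,1)^k$. For $h\le1$ set
\[
\Psi(x)=h^{\alpha+k}a(x)\cos(\sigma(x)/h),\qquad v=\partial_1\cdots\partial_k\Psi .
\]
Then $|v|\le Ch^\alpha$, and the derivatives of $v$ up to order $\alpha$ are bounded. For a small fixed $t>0$, the laws $P_{\pm t}$ therefore belong to the restricted class. The corner formula gives $|v(B)|\le Ch^{\alpha+k}$. Hence every questionnaire satisfies
\[
\chi(\Pi)\le\|v\|_\infty\sum_B|v(B)|\le CD^kh^{2\alpha+k}.
\]

Let $\bar a$ be the density of $\sigma$ under $a$, which is smooth with compact support. As in \eqref{push}, the mean stays at $k/2$ and the distribution function of the total changes by $\pm t\delta$, where
\[
\delta(y)=h^{\alpha+k}\frac{d^{k-1}}{dy^{k-1}}\{\bar a(y)\cos(y/h)\}.
\]
By the Leibniz rule and the Riemann--Lebesgue lemma, $h^{-2\alpha-2}\int\delta^2\to\frac12\int\bar a^2>0$ as $h\to0$. Since $\phi(p)=p(1-p)$, for small $h$ we have
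\[
2G(P_0)-G(P_t)-G(P_{-t})=\frac{4t^2}k\int\delta^2\ge ch^{2\alpha+2}.
\]
One of $P_{\pm t}$ is thus separated from $P_0$ by $ch^{2\alpha+2}$. Take $h=c_1(nD^k)^{-1/(2\alpha+k)}$ with $c_1$ small. By \eqref{kl} the divergence is at most $1/2$ in either design, which completes the proof.
\end{proof}

\end{document}
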